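\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sel}{sel}

\title{\bf Algebraic and Transcendental Consensus Values of\\
Max-min Averaging on Bidirectional Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which value the nodes agree on under the max-min
averaging algorithm of Shi and Johansson. The graph is fixed, connected and
bidirectional, and there is no self-confidence term: every node moves to
$\alpha$ times the smallest state in its neighborhood plus $1-\alpha$ times
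the largest, for a constant $\alpha\in(0,1)$. We prove that this rule can sum
the orbit of any homogeneous piecewise linear map with integer coefficients.
On a suitable graph, and from suitable initial values, the consensus value is
exactly the sum of the orbit discounted by a large enough power of
$\alpha(1-\alpha)$. For $\alpha=1/2$, we deduce that every real algebraic
number is the consensus value of some graph with rational initial values. We
also obtain a graph on which, for every rational $\alpha$, some rational
initial values lead to a transcendental consensus value, and a graph on which
it is undecidable whether given integer initial values lead to the consensus
value zero. Two examples show that the consensus value need not be piecewise
linear in the initial values, and that our condition on the discount is tight
at $\alpha=1/2$.
\end{abstract}

\noindent{\bf Keywords:} Max-min consensus, Midpoint algorithm, Consensus
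value, Piecewise linear dynamics

\section{Introduction}

A consensus algorithm is usually named after the value that it produces.
Linear averaging on a fixed graph produces a weighted mean of the initial
values, whose weights solve a linear system \cite{degroot}, and maximizing
produces the largest initial value. Shi and Johansson \cite{sj} introduced a
family of algorithms that lies between the two. Every node combines its own
state with the smallest and the largest state that it sees.

The convergence of these algorithms has received considerable attention.
Conditions on the weights and on time-varying graphs were given in
\cite{sj,sxj}. With equal weights on the two extremes one obtains the midpoint
algorithm, whose contraction rate in dynamic networks was studied in
\cite{cfn,fns}. Bounds on the consensus time of its asynchronous version, and
of related $\ell^p$ rules, were established in \cite{anp,gan}. The update is
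also the recursion for the value of a tug-of-war game \cite{pssw}. If some
nodes are held fixed, the limit is the unique solution of a finite system of
piecewise linear equations. It is then piecewise linear in the data, it is
rational for rational data, and on a bidirectional graph it can be found by a
finite algorithm \cite{lazarus,ps}.

Much less is known about the limit when no node is held fixed. Every constant
vector is then an equilibrium, so the stationary equations give no information.
It was observed in \cite[Remark 3]{sj} that the limit is a convex combination
of the initial values, with coefficients that change with the initial values
even on a fixed graph. We know of no further description. Each step is
piecewise linear, the convergence is geometric, and every link acts in both
directions. One might therefore expect the active links to settle into a
pattern, so that rational initial values lead to a rational limit.

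The corresponding question has been studied for models in which the rule
itself can be designed. Protocols that agree on prescribed functions were
constructed in \cite{cortes}. Large-population protocols compute the algebraic
numbers of $[0,1]$ \cite{bfk}, and also transcendental numbers when a continuum
of equilibria is allowed \cite{hh}. Every real algebraic number is the value of
an absorbing game with rational data \cite{ac}. In these protocols and games
the irrational numbers come from nonlinear polynomial equations, and max-min
averaging never multiplies two states. Piecewise linear systems can simulate
Turing machines \cite{kcg,ss}, and so can averaging systems whose directed graph
is programmed as a function of the state \cite{chazelle}. In our setting the
rule is given, all nodes are identical, and the graph is fixed, unweighted and
bidirectional.

In this paper, we show that the choice of the graph and of the initial values
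is enough. We treat the algorithm without self-confidence, with a constant
weight $\alpha\in(0,1)$ on the minimum. Let $F$ and $g$ be built from integer
linear forms by taking maxima and minima, and let $4^K$ exceed the Lipschitz
constant of $F$. We construct a connected bidirectional graph whose consensus
value, for initial values that are affine in a vector $y$ of the unit cube, is
\[
\sum_{m=0}^\infty \big(\alpha(1-\alpha)\big)^{Km}\,g\big(F^m(y)\big).
\]
The main difficulty is to make bidirectional links carry a computation in one
direction around a closed loop, for all time and without error. We mask the
reverse direction of the links by auxiliary signals, and we close the loop
through long paths. A factorization of Chebyshev polynomials lets those paths
sustain the masking signals by themselves.

Combining this construction with Ridout's theorem, we prove that the midpoint
algorithm reaches every real algebraic number from rational initial values, on
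a graph that depends on the number. For every rational $\alpha\in(0,1)$ we
obtain a transcendental consensus value from rational initial values, and we
show that testing whether the consensus value is zero is undecidable on one
fixed graph.

Section 2 fixes the model and the question, and Section 3 records two
restrictions on the consensus value. The construction is given in Section 4,
and its arithmetic consequences in Section 5. Section 6 contains two examples,
and Section 7 concludes.

\section{Problem Definition}

This section describes the networks, the update rule, and the quantity that we
study.

\subsection{Network}

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a fixed connected
bidirectional graph with $n$ nodes. As in \cite{sj}, the neighbor set
$\mathcal N_i$ consists of node $i$ and the nodes adjacent to it. The state of
node $i$ at time $k=0,1,\dots$ is $x_i(k)\in\R$. We write $\mathbf 1$ for the
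all-ones vector, $\|\cdot\|$ for the maximum norm, and $\Lip$ for the Lipschitz
constant in this norm.

\subsection{Algorithm}

Fix $\alpha\in(0,1)$, and put $\beta=1-\alpha$ and $q=\alpha\beta\le1/4$. The
nodes follow
\begin{align}\label{alg}
x_i(k+1)=\alpha\min_{j\in\mathcal N_i}x_j(k)+\beta\max_{j\in\mathcal N_i}x_j(k).
\end{align}
These are the algorithms with constant weight in the class
$\mathcal A^\ast_{\rm ave}$ of \cite{sj}. The case $\alpha=1/2$ is the
{\it midpoint algorithm}.

\subsection{Problem}

For every initial value, all states converge to a common limit; see Lemma
\ref{basic}.

\begin{defn}
The common limit of the states under (\ref{alg}) with $x(0)=x^0$ is the
{\em consensus value} $z_\alpha(x^0)$. The map $z_\alpha:\R^n\to\R$ is the
{\em consensus function} of $\mathcal G$.
\end{defn}

We ask which functions are restrictions of consensus functions, and which
numbers are consensus values when $\alpha$ and $x^0$ are rational. The answers
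use the following class of maps.

\begin{defn}
A map $F:\R^d\to\R^{d'}$ is an {\em integer PL map} if each of its components
is obtained from linear forms with integer coefficients by finitely many
operations $\max$ and $\min$. {\em Dyadic} and {\em rational} PL maps are
defined in the same way, with coefficients in $\Z[1/2]$ and $\Q$.
\end{defn}

Such maps are Lipschitz and satisfy $F(sy)=sF(y)$ for $s\ge0$. Each of the
three classes is closed under sums, differences and composition. The $m$-th
iterate of $F$ is denoted by $F^m$.

\section{Restrictions on the Consensus Value}

We begin with two elementary facts. The convergence argument in the first is
the one used in \cite[Section 4]{sj}.

\begin{lem}\label{basic}
The consensus value exists, and the convergence is geometric. Moreover,
$\Lip(z_\alpha)\le1$, and
\begin{align}\label{affine}
z_\alpha(sx+c\mathbf 1)=s\,z_\alpha(x)+c,\qquad s\ge0,\ c\in\R.
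\end{align}
\end{lem}
{\it Proof.} The smallest state does not decrease and the largest does not
increase. Let $\Phi(k)$ be their difference. By induction on $r$, a node $i$
within distance $r$ of a minimizer of $x(k)$ satisfies
$x_i(k+r)\le\max_jx_j(k)-\alpha^r\Phi(k)$. Hence
$\Phi(k+n-1)\le(1-\alpha^{n-1})\Phi(k)$. The update (\ref{alg}) has Lipschitz
constant at most one and commutes with $x\mapsto sx+c\mathbf 1$, which gives
the other statements. \hfill$\square$

\begin{lem}\label{periodic}
Let $\alpha$ and $x^0$ be rational. If the neighbors attaining the minima and
maxima in (\ref{alg}) can be chosen eventually periodic in $k$, then
$z_\alpha(x^0)$ is rational.
\end{lem}
{\it Proof.} There are $k_0$, $p\ge1$ and a rational stochastic matrix $W$ with
$x(k_0+mp)=W^mx(k_0)$ for all $m\ge0$. The linear system $\pi W=\pi$,
$\pi\mathbf 1=1$ has a real solution, and therefore a rational one. For this
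solution, $z_\alpha(x^0)=\pi x(k_0)$. \hfill$\square$

\begin{remark}
On the state-dependent nearest-neighbor graphs of \cite{sj}, the order of the
states is preserved and ties are permanent \cite[Lemma 2]{sj}. The update is
thus eventually given by one matrix. By the same argument, constant rational
weights and rational initial values give a rational limit in that model.
\end{remark}

\section{Consensus Functions}

In this section, we realize sums along orbits of PL maps as consensus values.

\subsection{Realization of Piecewise Linear Orbits}

Our main result is the following.

\begin{thm}\label{main}
Let $F:\R^d\to\R^d$ and $g:\R^d\to\R$ be integer PL maps, and let $K\ge1$ be an
integer. Suppose that there are constants $C$ and $0<\Lambda<4^K$ with
$\Lip(F^m)\le C\Lambda^m$ for all $m\ge0$. Then there is a connected
bidirectional graph with the following property. For every $\alpha\in(0,1)$
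there are a matrix $A$ and a vector $b$, with entries in the field
$\Q(\alpha)$, such that
\begin{align}\label{series}
z_\alpha(Ay+sb)=\sum_{m=0}^\infty q^{Km}g\big(F^m(y)\big)
\qquad\text{whenever }\|y\|\le s.
\end{align}
\end{thm}

The hypothesis holds for every $F$ as soon as $4^K>\Lip(F)$, and the graph does
not depend on $\alpha$. For the midpoint algorithm, the discount can be
absorbed into the map.

\begin{coro}\label{mid}
Let $\Psi:\R^d\to\R^d$ be a dyadic PL map with $\Lip(\Psi^m)=O(\kappa^m)$ for
some $\kappa\in(0,1)$, and let $g:\R^d\to\R$ be a rational PL map. Then there
are a connected bidirectional graph, a rational matrix $A$ and a rational
vector $b$ such that
\[
z_{1/2}(Ay+sb)=\sum_{m=0}^\infty g\big(\Psi^m(y)\big)
\qquad\text{whenever }\|y\|\le s.
\]
\end{coro}
{\it Proof.} By (\ref{affine}) we may assume that $g$ is an integer PL map.
Choose $K\ge1$ such that $F=4^K\Psi$ is an integer PL map. Then
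$F^m=4^{Km}\Psi^m$, and Theorem \ref{main} applies with $q=1/4$.
\hfill$\square$

\medskip
We prove Theorem \ref{main} after three lemmas.

\subsection{Basic Lemmas}

The first lemma arranges that a node takes its maximum and its minimum over two
disjoint sets, neither of which contains the node. It also removes $\alpha$
from the dynamics.

\begin{defn}[Layered Graph]
A graph is {\em layered} if its nodes have levels
$\lambda(i)\in\{0,\dots,D\}$, where $D\ge2$, such that:

(i) the levels of adjacent nodes differ by one;

(ii) there is a path $p_0,\dots,p_D$ with $\lambda(p_j)=j$, called the
{\em spine}, and $p_0$, $p_{D-1}$, $p_D$ are the only nodes on their levels;

(iii) if $0<\lambda(i)<D$, then the set $\mathcal U_i$ of neighbors of $i$ on
level $\lambda(i)+1$ and the set $\mathcal L_i$ of neighbors on level
$\lambda(i)-1$ are nonempty.

An {\em offset} is a family of real sequences $(w_i(k))_{k\ge0}$,
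$i\in\mathcal V$, that vanishes on the spine and satisfies
\begin{align}\label{offset}
w_i(k+1)=\max_{j\in\mathcal U_i}w_j(k)+\min_{j\in\mathcal L_i}w_j(k),
\qquad 0<\lambda(i)<D.
\end{align}
\end{defn}

A layered graph is connected, since one can descend from every node to $p_0$.
Let $\gamma_j(k)=\alpha^{(k+j)/2}\beta^{(k-j)/2}$ if $k+j$ is even, and
$\gamma_j(k)=0$ otherwise. These numbers are nonnegative, lie in $\Q(\alpha)$,
and satisfy
\begin{align}\label{gamma}
\alpha\gamma_{j-1}(k)=\gamma_j(k+1)=\beta\gamma_{j+1}(k).
\end{align}
Let $\pi_0,\dots,\pi_D$ be the positive numbers with sum one and
$\alpha\pi_{j+1}=\beta\pi_j$.

\begin{lem}\label{layer}
Let $w$ be an offset on a layered graph, and let $w^\ast(k)$ be the largest
value of $w_i(k)$ on level one. Suppose that
\begin{align}\label{init}
x_i^0=B\lambda(i)+\gamma_{\lambda(i)}(0)w_i(0),
\qquad\text{where}\quad B\ge2\max_i|\gamma_{\lambda(i)}(0)w_i(0)|.
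\end{align}
Then
\[
z_\alpha(x^0)=B\sum_{j=0}^Dj\pi_j+\pi_0\sum_{k\ {\rm odd}}q^{(k+1)/2}w^\ast(k).
\]
\end{lem}
{\it Proof.} Call $x$ ordered if $x_i\le x_j$ whenever $\lambda(i)<\lambda(j)$.
The vector $x^0$ is ordered. In an ordered vector, the minimum over
$\mathcal N_i$ is attained one level below $i$, or at $i$ if $i=p_0$. The
maximum is attained one level above $i$, or at $i$ if $i=p_D$. If
$\lambda(i)<\lambda(j)$, the minimum used by $i$ thus comes from a lower level
than the one used by $j$, unless both come from $p_0$. The same holds for the
maxima, with $p_D$ in place of $p_0$. Hence $x(k)$ is ordered for all $k$.

Put $P_j(k)=x_{p_j}(k)$. We show by induction that
\[
x_i(k)=P_{\lambda(i)}(k)+\gamma_{\lambda(i)}(k)w_i(k).
\]
This is clear for $k=0$, and for $i=p_0,p_D$ at all times. If it holds at time
$k$, then (\ref{offset}) and (\ref{gamma}) give, for a node $i$ on a level
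$0<j<D$,
\[
x_i(k+1)=\alpha P_{j-1}(k)+\beta P_{j+1}(k)+\gamma_j(k+1)w_i(k+1).
\]
Taking $i=p_j$ yields $P_j(k+1)=\alpha P_{j-1}(k)+\beta P_{j+1}(k)$, and the
induction step follows.

Every node on level one is adjacent to $p_0$. At the ends of the spine we
therefore have
\begin{align*}
P_0(k+1)&=\alpha P_0(k)+\beta P_1(k)+\gamma_0(k+1)w^\ast(k),\\
P_D(k+1)&=\alpha P_{D-1}(k)+\beta P_D(k).
\end{align*}
So $\sum_j\pi_jP_j(k)$ changes by $\pi_0\gamma_0(k+1)w^\ast(k)$ from time $k$
to time $k+1$. It starts at $B\sum_jj\pi_j$ and tends to $z_\alpha(x^0)$.
\hfill$\square$

\medskip
On a path, (\ref{offset}) is linear. The second lemma shows that large initial
values on a path stay large, and it computes how much of a signal the path
transmits. Let $S$ be the time shift, $(Su)(k)=u(k+1)$, and put
$\rho_N=2\cos(\pi/N)$.

\begin{lem}\label{path}
Let $N\ge3$, $0<\mu<\rho_N$ and $M>0$. There is an integer $L=L(N,\mu,M)$ with
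the following property. Suppose that $u_0=0$, that $|u_N(k)|\le M\mu^k$ for all
$k\ge0$, and that $u_1,\dots,u_{N-1}$ are defined by
\[
u_j(0)=L,\qquad Su_j=u_{j-1}+u_{j+1}.
\]
Then

(i) $u_j(k)\ge M\mu^k$ for all $0<j<N$ and $k\ge0$;

(ii) the series $U_j=\sum_{k\ge0,\ k+j\ {\rm even}}q^{(k+j)/2}u_j(k)$ converge,
and $U_1=c+c'U_N$, where $c,c'\in\Q(\alpha)$ depend only on $N,L,\alpha$, and
$c'>0$.
\end{lem}
{\it Proof.} (i) Let $\phi_j=\sin(\pi j/N)$. Then $\phi_0=\phi_N=0$, and for
$0<j<N$ we have $\phi_{j-1}+\phi_{j+1}=\rho_N\phi_j$ and
$\phi_1\le\phi_j\le1$. Let $\underline u(k)$ and $\overline u(k)$ be the
minimum and the maximum of $u_j(k)/\phi_j$ over $0<j<N$. The recursion gives
\[
\underline u(k+1)\ge\rho_N\underline u(k)-M\mu^k/\phi_1,\qquad
\overline u(k+1)\le\rho_N\overline u(k)+M\mu^k/\phi_1.
\]
Put $L_0=M/(\phi_1(\rho_N-\mu))$ and take $L\ge L_0+M/\phi_1$. Then
\[
(L-L_0)\rho_N^k\le\underline u(k)\le\overline u(k)\le(L/\phi_1+L_0)\rho_N^k,
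\]
and the lower bound implies (i).

(ii) The series converge absolutely, because $\sqrt q\,\rho_N<1$. Summing the
recursion gives
\[
U_0=0,\qquad U_{j+1}=U_j-qU_{j-1}-\epsilon_j\quad(0<j<N),
\]
where $\epsilon_j=Lq^{j/2}$ for even $j$ and $\epsilon_j=0$ for odd $j$. The
roots of $t^2-t+q$ are $\alpha$ and $\beta$. Hence $U_N$ equals
$U_1\sum_{j=0}^{N-1}\alpha^j\beta^{N-1-j}$ plus a constant in $\Q(\alpha)$ that
depends only on $N,L,\alpha$. \hfill$\square$

\medskip
The third lemma describes what (\ref{offset}) would compute on a tree if each
node ignored its parent.

\begin{defn}[Circuit]
A {\em circuit} is a finite rooted tree in which the children of every internal
node are divided into two nonempty sets. The {\em upper} children lie one level
above the node, and the {\em lower} children one level below it. Every leaf is
labeled either $0$ or $\pm y_a$ with $1\le a\le d$; leaves of the second kind
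are {\em inputs}. The circuit is {\em flat} if all inputs lie on the level of
the root.

A sequence $Y:\Z\to\R^d$ determines a signal $v_i$ at each node. A leaf has the
signal $0$ or $\pm Y_a$, according to its label. At an internal node,
$v_i(k+1)$ is the maximum of $v_j(k)$ over the upper children plus the minimum
of $v_j(k)$ over the lower children. The {\em output} is the signal of the root.
\end{defn}

We use Ovchinnikov's theorem \cite{ovch}: a continuous piecewise linear
function on $\R^d$ is a maximum of minima of its linear pieces, that is, of the
linear functions that agree with it on some nonempty open set.

\begin{lem}\label{circuit}
Let $J\ge0$ be an integer.

(i) Given at most $\binom{2J}{J}$ flat circuits, there is a flat circuit whose
output is the sum of their outputs, delayed by $2J$.

(ii) If $f:\R^d\to\R$ is an integer PL map with $\Lip(f)\le\binom{2J}{J}$, and
$\delta\ge2J+2$ is even, then there is a flat circuit whose output is
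$f(Y(k-\delta))$ for every $Y$.

(iii) A circuit can be given a new root $J$ levels above, or $J$ levels below,
the old one, so that the output is delayed by $J$.
\end{lem}
{\it Proof.} (i) Take the complete binary tree of depth $2J$, with one upper
and one lower child at every internal node. Each internal node adds the signals
of its children, and $\binom{2J}{J}$ leaves lie on the level of the root.
Replace some of those leaves by the given circuits, and label all other leaves
$0$. In particular, a single output can be delayed by any even amount.

(ii) Write $f=\max_a\min_bf_{ab}$, where the $f_{ab}$ are linear pieces of $f$.
The coefficients of $f_{ab}$ are integers whose absolute values have sum at most
$\Lip(f)$. By (i), applied to single leaves, there is a flat circuit with output
$f_{ab}(Y(k-2J))$. For each $a$, create a node whose lower children are the
roots of these circuits and whose only upper child is a leaf labeled $0$. Make
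these nodes the upper children of a new root, whose only lower child is a leaf
labeled $0$. The result is flat and has output $f(Y(k-2J-2))$. Now add the
remaining delay.

(iii) Add a new root with two children, the old root on one side and a leaf
labeled $0$ on the other. Do this $J$ times. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}

Both sides of (\ref{series}) are positively homogeneous in $(y,s)$, so we take
$s=1$ and $\|y\|\le1$. We construct a layered graph, independent of $y$, and an
offset on it for each $y$. All constants below are independent of $y$, and
$\alpha$ enters only in the last step.

\medskip\noindent{\it Step 1. Parameters.}
Define polynomials in $S$ by
\[
T_0=2,\qquad T_1=S,\qquad T_{j+1}=ST_j-T_{j-1}.
\]
They are the rescaled Chebyshev polynomials, with $T_j(t+t^{-1})=t^j+t^{-j}$.
Since $\Lambda<4^K$, there is an integer $\nu\ge2$ such that $\mu=\rho_{2\nu}$
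satisfies $\mu^{2K}\ge\Lambda$. Put $\ell=3\nu$. Then
\begin{align}\label{factor}
1<\mu<\rho_\ell<\rho_{2\ell},\qquad T_\ell=(T_\nu^2-3)\,T_\nu.
\end{align}
Write $T_\ell=\sum_{j=0}^\ell c_jS^j$. By the recursion, the $c_j$ are
integers, $c_j=0$ unless $j+\ell$ is even, and
$\sum_j|c_j|\le2^\ell\le\binom{2\ell}{\ell}$.

Since $\binom{2J}{J}\ge4^J/(2J+1)$ and $\Lambda<4^K$, we can next choose $r$ so
large that
\[
J=Kr-2\ell-1\ge1,\qquad \binom{2J}{J}\ge C\Lambda^r\ge\Lip(F^r).
\]
Put $\tau=2Kr$, so that $\tau-4\ell=2J+2$. Define $Y:\Z\to\R^d$ by
$Y(m\tau)=F^{rm}(y)$ for integers $m\ge0$, and $Y(k)=0$ at all other times.
Since $F(0)=0$,
\begin{align}\label{Y}
\|Y(k)\|\le C\mu^k\quad(k\in\Z),\qquad
Y(k)=F^r\big(Y(k-\tau)\big)\quad(k\ge1).
\end{align}

\medskip\noindent{\it Step 2. The circuits.}
We build one {\it feedback circuit} for each label $\sigma y_a$, where
$\sigma=\pm1$. For each $j$ with $c_j\ne0$, take $|c_j|$ copies of a flat
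circuit with output
\[
\sgn(c_j)\,\sigma\,(F^r)_a\big(Y(k-\tau+j+3\ell)\big).
\]
Lemma \ref{circuit}(ii) provides it, because the delay $\tau-j-3\ell$ is even
and at least $2J+2$. Add all these outputs with delay $2\ell$, and then raise
the root by $\ell$ levels. By (\ref{Y}), the output at a time $k\ge1$ is
\begin{align}\label{feedback}
\sigma\sum_jc_jY_a(k+j)=\sigma\,(T_\ell Y_a)(k).
\end{align}
From now on we consider signals only at times $k\ge0$. We redefine the signal
of this root at time $0$ so that (\ref{feedback}) holds there too. The
recursions for $k\ge0$ remain valid, since the root is not a child of any node.

We also build one {\it readout circuit}. Take a large even $\delta_0$, and use
Lemma \ref{circuit} to add the outputs of flat circuits for
\[
(g\circ F^j)\big(Y(k-\delta_0-2Kj)\big),\qquad j=0,\dots,r-1.
\]
Place the root of this sum on level $H$ and the feedback roots on level
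$H+\ell$, so that all inputs lie on level $H$. Here $H>2\ell$ is even, and so
large that all nodes built so far have level at least $2\ell$. Then use Lemma
\ref{circuit}(iii) to lower the root of the readout circuit to level $2\ell$.
All circuit nodes now have level at least $2\ell-1$. For an even $\delta>0$,
the output $R$ of the readout circuit satisfies
\begin{align}\label{R}
R(\delta+2Km)=g\big(F^m(y)\big)\quad(m\ge0),\qquad
R(k)=0\ \text{ at all other times}.
\end{align}
By (\ref{Y}), there is an integer $M_1\ge1$ with $|v_i(k)|\le M_1\mu^k$ for all
circuit nodes $i$ and all $k\ge0$.

\medskip\noindent{\it Step 3. Masking the parents.}

\smallskip\noindent{\it Claim.} There is an integer sequence $\omega$ with
$T_\ell\,\omega=0$, $\omega(k)\ge2M_1\mu^k$ and $\omega(k)=O(\mu^k)$.

\smallskip
Let $\omega_{\pm\nu}=0$. For $|j|<\nu$, let $\omega_j(0)=2M_1$ and
$S\omega_j=\omega_{j-1}+\omega_{j+1}$. Put $\omega=\omega_0$. Comparison with
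multiples of the solution $\mu^k\cos(\pi j/(2\nu))$ gives both bounds. By
symmetry, $2\omega_1=S\omega$, and hence $2\omega_j=T_j\omega$ for
$0\le j\le\nu$. Thus $T_\nu\omega=0$, and the claim follows from
(\ref{factor}).

\smallskip
Working from each root towards the leaves, we assign a sequence $\theta_i$ to
every circuit node, and two sequences $\theta_i^+,\theta_i^-$ to every internal
node. Every upper child $j$ of $i$ receives $\theta_j=\theta_i^+$, and every
lower child receives $\theta_j=\theta_i^-$. At a root, all three sequences are
zero. At an internal node $i$ with parent $i'$, set
\[
\theta_i^-=\theta_{i'}-\omega\ \text{ if $i$ is an upper child},\qquad
\theta_i^+=\theta_{i'}+\omega\ \text{ if $i$ is a lower child},
\]
and determine the other sequence from
\begin{align}\label{split}
\theta_i^++\theta_i^-=S\theta_i.
\end{align}
Each $\theta_i$ is an integer combination of shifts of $\omega$. So it is
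independent of $y$, it is $O(\mu^k)$, and $T_\ell\theta_i=0$.

Define $w_i=v_i+\theta_i$ on the circuits. By (\ref{split}), equation
(\ref{offset}) holds at every internal node if only its children are counted as
neighbors. It still holds when the parent is counted. Indeed, if $i$ is an
upper child, then its parent $i'$ belongs to $\mathcal L_i$, and every lower
child $j$ of $i$ satisfies
\[
w_j=v_j+\theta_{i'}-\omega\le v_{i'}+\theta_{i'}=w_{i'}.
\]
Thus $i'$ does not change the minimum. If $i$ is a lower child, then in the
same way $i'$ does not change the maximum.

\medskip\noindent{\it Step 4. Closing the loop.}
Choose $M$ such that, for all $k\ge0$, all circuit nodes $i$, all leaves $h$
and all $0\le j\le\ell$,
\begin{align}\label{small}
|w_i(k)|\le\tfrac12M\mu^k,\qquad |(T_jw_h)(k)|\le M\mu^k.
\end{align}
Let $D$ exceed the highest level of a circuit node by $\ell+2$. Add a spine
$p_0,\dots,p_D$ of new nodes, with $w=0$ on it.

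Through each leaf $h$ we lay a path $h_{-\ell},\dots,h_\ell$, with $h_0=h$ and
$\lambda(h_j)=\lambda(h)+j$. The nodes $h_j$ with $0<|j|<\ell$ are new. The
lower end $h_{-\ell}$ is the spine node on its level, which is at least
$\ell-1$. If $h$ is labeled $0$, the upper end $h_\ell$ is also a spine node.
If $h$ is an input, then $h_\ell$ is the root of the feedback circuit for its
label; this root lies on the required level $H+\ell$. Apply Lemma \ref{path}
with $N=\ell$ and $u_\ell=\frac12T_\ell w_h$, and set
\begin{align}\label{relay}
w_{h_{\pm j}}=\tfrac12T_jw_h\pm u_j,\qquad 0\le j\le\ell.
\end{align}
This agrees with the values already assigned. It gives $w_h$ at $h_0$ and $0$
at $h_{-\ell}$. At $h_\ell$ it gives $T_\ell w_h=T_\ell v_h$, because
$T_\ell\theta_h=0$. That sequence is zero if $h$ is labeled $0$, and it is the
output (\ref{feedback}) if $h$ is labeled $\sigma y_a$. By Lemma \ref{path}(i)
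and (\ref{small}),
\begin{align}\label{large}
w_{h_j}(k)\ge\tfrac12M\mu^k,\qquad w_{h_{-j}}(k)\le-\tfrac12M\mu^k,
\qquad 0<j<\ell.
\end{align}

Finally, join $o_0=p_0$ to the readout root $o_{2\ell}$ by a path of new nodes
$o_1,\dots,o_{2\ell-1}$, with $\lambda(o_j)=j$. Let $w_{o_j}$ be the sequences
given by Lemma \ref{path} with $N=2\ell$ and $u_{2\ell}=R$. Then
\begin{align}\label{large2}
w_{o_j}(k)\ge M\mu^k,\qquad 0<j<2\ell.
\end{align}
The graph is now complete as a construction, and it is layered.

\medskip\noindent{\it Step 5. The family $w$ is an offset.}
We check (\ref{offset}) for the four kinds of nodes.
\begin{itemize}
\item A new node on a path has one neighbor above and one below. Equation
(\ref{offset}) follows from the recursions for $T_j$ and $u_j$.

\item A leaf $h$ is adjacent to $h_1$, $h_{-1}$ and its parent. By
(\ref{small}) and (\ref{large}), the maximum is attained at $h_1$ and the
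minimum at $h_{-1}$. By (\ref{relay}), $w_{h_1}+w_{h_{-1}}=Sw_h$.

\item Internal circuit nodes were treated in Step 3, and among them only the
roots have gained neighbors since. These neighbors are of the form $h_{\ell-1}$
or $o_{2\ell-1}$ and lie below the root. By (\ref{small}), (\ref{large}) and
(\ref{large2}), they do not change the minimum.

\item A spine node $p_j$ with $0<j<D$ has a spine neighbor with $w=0$ on each
side. Its other neighbors above are of the form $h_{1-\ell}$ and have $w<0$.
Its other neighbors below are of the form $h_{\ell-1}$ and have $w>0$. So both
terms on the right of (\ref{offset}) vanish.
\end{itemize}

\noindent{\it Step 6. The consensus value.}
Every $w_i(0)$ is an affine function of $y$ with rational coefficients. Indeed,
the sequences $\theta_i$ and the initial values supplied by Lemma \ref{path}
are integers independent of $y$. We have $v_i(0)=0$ at every internal circuit
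node other than a feedback root, since $Y$ vanishes at negative times. All
remaining terms are rational linear forms in $Y(0),\dots,Y(\ell)$, and these
vectors are $y,0,\dots,0$ because $\tau>\ell$.

Now fix $\alpha$. Choose an integer $B$ that satisfies the bound in
(\ref{init}) for all $\|y\|\le1$, and define $x^0$ by (\ref{init}). It is an
affine function of $y$ with coefficients in $\Q(\alpha)$. The only nodes on
level one are $p_1$ and $o_1$, so $w^\ast=w_{o_1}$ by (\ref{large2}). Lemma
\ref{layer}, Lemma \ref{path}(ii) and (\ref{R}) give constants
$c,c'\in\Q(\alpha)$, independent of $y$, such that $c'>0$ and
\[
z_\alpha(x^0)=c+c'\sum_{m=0}^\infty q^{Km}g\big(F^m(y)\big).
\]
Here the factor $q^{\ell+\delta/2}$ is included in $c'$. By (\ref{affine}), the
initial value $Ay+b=(x^0-c\mathbf 1)/c'$ satisfies (\ref{series}).
\hfill$\square$

\section{Consensus Values}

In this section, we study the numbers that can be reached from rational initial
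values.

\subsection{Algebraic Values, Transcendental Values, and Undecidability}

For the midpoint algorithm, we have the following result.

\begin{thm}\label{algebraic}
For every real algebraic number $\xi$, there are a connected bidirectional
graph and an initial value $x^0\in\Q^n$ with $z_{1/2}(x^0)=\xi$.
\end{thm}

The next two results hold for other weights as well.

\begin{thm}\label{trans}
There is a connected bidirectional graph on which, for every $\alpha\in(0,1)$,
some initial value $x^0\in\Q(\alpha)^n$ satisfies
\[
z_\alpha(x^0)=\sum_{j=0}^\infty\big(\alpha(1-\alpha)\big)^{2^j}.
\]
If $\alpha$ is rational, then $x^0$ is rational and this consensus value is
transcendental.
\end{thm}

\begin{thm}\label{undec}
There is a connected bidirectional graph on which, for every fixed rational
$\alpha\in(0,1)$, it is undecidable whether a given $x^0\in\Z^n$ satisfies
$z_\alpha(x^0)=0$.
\end{thm}

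\begin{remark}
By Lemma \ref{periodic}, the active links never become periodic along a
trajectory with rational data and an irrational limit. By Lemma \ref{basic},
the consensus value of rational data can always be computed to any precision.
Theorem \ref{undec} shows that exact comparison is impossible in general,
whereas it only requires linear algebra for linear averaging.
\end{remark}

\subsection{Proof of Theorem \ref{algebraic}}

We first generate the binary digits of $\xi$ by a PL map. Scaling this map down
to a contraction makes the digits too weak to be summed with their place
values. We overcome this with a rational polynomial that takes the value $\xi$
at $\xi$ and is very flat there.

We use Ridout's theorem \cite{ridout} in the following form. If $\xi$ is a real
irrational algebraic number and $\epsilon>0$, then there is $c>0$ with
$|\xi-a/2^m|\ge c\,2^{-(1+\epsilon)m}$ for all integers $a$ and $m\ge0$. We
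also use the integer PL map
\[
\sel(a,a';c)=\max\{a+c,\ a'-c\}-|c|.
\]
If $|a-a'|\le2|c|$, it equals $a$ for $c>0$ and $a'$ for $c<0$.

Rational numbers are reached from constant initial values. By (\ref{affine}),
we may thus assume that $\xi$ is irrational and $|\xi|<1$. Define
\[
t_0=0,\qquad \sigma_m=\sgn(\xi-t_m),\qquad t_{m+1}=t_m+\sigma_m2^{-m-1}.
\]
Then $2^mt_m\in\Z$ and $|\xi-t_m|<2^{-m}$. By Ridout's theorem,
$4^m|\xi-t_m|\to\infty$.

\medskip\noindent{\it Step 1. Generating the digits.}
Let $f\in\Q[t]$ be the minimal polynomial of $\xi$, of degree $e\ge2$, with its
sign chosen so that $f'(\xi)<0$. Write
\[
4^mf(t_m+2^{-m}u)=\sum_{i=0}^ea_i(m)u^i,\qquad
\zeta_m=\big(1,\ \sigma_m,\ \sigma_ma_0(m),\ a_1(m),\dots,a_e(m)\big).
\]
The vectors $\zeta_m$ are rational. For $i\ge2$, the sequence
$a_i(m)=2^{(2-i)m}f^{(i)}(t_m)/i!$ is bounded. Moreover,
\begin{align}\label{grow}
\sigma_ma_0(m)=\big(|f'(\xi)|+o(1)\big)\,4^m|\xi-t_m|\longrightarrow\infty.
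\end{align}

\noindent{\it Claim.} There are a dyadic PL map $\Theta$ and an index $m_0$
such that $\zeta_{m+1}=\Theta(\zeta_m)$ for all $m\ge m_0$.

\smallskip
The polynomial for $m+1$ is $4\sum_ia_i(m)((u+\sigma_m)/2)^i$. Therefore
\begin{align*}
a_0(m+1)&=4a_0(m)+2\sigma_ma_1(m)+E_0^{\sigma_m},\\
a_1(m+1)&=2a_1(m)+E_1^{\sigma_m},\\
a_i(m+1)&=E_i^{\sigma_m},\qquad i\ge2,
\end{align*}
where $E_i^+$ and $E_i^-$ are fixed dyadic linear forms in
$a_2(m),\dots,a_e(m)$. Their values are bounded in $m$. For a large integer $L$
and all $m$, we thus have
\[
E_i^{\sigma_m}=\sel(E_i^+,E_i^-;L\sigma_m),\qquad
\sigma_mE_0^{\sigma_m}=\sel(E_0^+,-E_0^-;L\sigma_m).
\]
So $a_1(m+1),\dots,a_e(m+1)$ are fixed dyadic PL functions of $\zeta_m$, and so
is
\[
V=\sigma_ma_0(m+1)=4\sigma_ma_0(m)+2a_1(m)+\sigma_mE_0^{\sigma_m}.
\]
By (\ref{grow}), $\sigma_{m+1}a_0(m+1)\ge1$ for all large $m$. For these $m$,
the number $\bar V=\max\{-1,\min\{V,1\}\}$ equals $\sigma_m\sigma_{m+1}$, and
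\[
\sigma_{m+1}a_0(m+1)=|V|,\qquad \sigma_{m+1}=\sel(\bar V,-\bar V;\sigma_m).
\]
The constant $1$ is available as the first coordinate of $\zeta_m$, which
$\Theta$ leaves unchanged. This proves the claim.

\medskip\noindent{\it Step 2. A flat polynomial.}
Choose an integer $N\ge1$ with $\Lip(\Theta)\le2^{N-1}$. By Hermite
interpolation, there is a unique polynomial $P$ of degree less than $eN$ such
that
\[
P(\xi')=\xi',\qquad P^{(j)}(\xi')=0\quad(1\le j<N)
\]
at each complex root $\xi'$ of $f$. Its coefficients lie in the splitting field
of $f$. By uniqueness they are fixed by the Galois group, so $P\in\Q[t]$.

Put $Q_m(u)=P(t_m+2^{-m}u)-P(t_m)$, and let $\chi_m$ be the rational vector of
the coefficients of $u,\dots,u^{\deg P}$ in $Q_m$. Since
$P(t)=\xi+O(|t-\xi|^N)$ near $\xi$, we have $Q_m=O(2^{-Nm})$ uniformly on
$[-1,1]$. The degree is bounded, so
\begin{align}\label{flat}
\|\chi_m\|=O(2^{-Nm}).
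\end{align}
We also have
\[
Q_{m+1}(u)=Q_m\Big(\frac{u+\sigma_m}2\Big)-Q_m\Big(\frac{\sigma_m}2\Big),
\qquad P(t_{m+1})-P(t_m)=Q_m\Big(\frac{\sigma_m}2\Big).
\]
Thus $\chi_{m+1}=W^{\sigma_m}\chi_m$ and
$P(t_{m+1})-P(t_m)=g^{\sigma_m}(\chi_m)$. Here $g^\pm$ are dyadic linear forms,
and $W^\pm$ are the upper triangular matrices with entries
$\binom ji(\pm1)^{j-i}2^{-j}$ for $1\le i\le j\le\deg P$.

\medskip\noindent{\it Step 3. The contraction.}
Let $\zeta^{(2)}$ denote the second coordinate of $\zeta$. For a positive
integer $L'$, define
\begin{align*}
\Psi(\zeta,\chi)&=\Big(2^{-N}\Theta(\zeta),\
\sel\big(W^+\chi,W^-\chi;L'\zeta^{(2)}\big)\Big),\\
g(\zeta,\chi)&=\sel\big(g^+(\chi),g^-(\chi);L'\zeta^{(2)}\big),
\end{align*}
where $\sel$ acts on vectors coordinatewise. Put
$y_m=(2^{-Nm}\zeta_m,\chi_m)$. At $y_m$, the last argument of $\sel$ is
$L'2^{-Nm}\sigma_m$. By (\ref{flat}), we can therefore fix $L'$ so large that
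\[
\Psi(y_m)=y_{m+1},\qquad g(y_m)=P(t_{m+1})-P(t_m),\qquad m\ge m_0.
\]

Suppose that two arbitrary points differ by $(\Delta\zeta,\Delta\chi)$, and
that their images under $\Psi$ differ by $(\Delta\zeta',\Delta\chi')$. With
absolute values taken entrywise, $|W^-|=W^+$, and hence
\[
|\Delta\chi'|\le W^+|\Delta\chi|+2L'\|\Delta\zeta\|\mathbf 1,\qquad
\|\Delta\zeta'\|\le\tfrac12\|\Delta\zeta\|.
\]
These bounds are given by a nonnegative triangular matrix whose diagonal
entries are at most $1/2$. So $\Lip(\Psi^m)=O((3/4)^m)$. Corollary \ref{mid},
applied at the rational point $y_{m_0}$, gives a graph and a rational initial
value with consensus value
\[
\sum_{m\ge m_0}\big(P(t_{m+1})-P(t_m)\big)=\xi-P(t_{m_0}).
\]
It remains to add the rational number $P(t_{m_0})$ to all initial values.
\hfill$\square$

\subsection{Proofs of Theorems \ref{trans} and \ref{undec}}

We encode counter machines by PL maps, in the spirit of \cite{kcg,ss}. A
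machine has finitely many control states and two nonnegative integer counters
$c_1,c_2$. Its next control state, the integer increments of its counters, and
an output bit are functions of the current {\it case}. The case consists of the
control state and of the set of counters that are zero.

Encode a configuration by the integer vector $y$ that consists of the constant
$1$, the indicators of the control states, and $c_1,c_2$. The indicator of
$c_a>0$ is $\min\{c_a,1\}$, and that of $c_a=0$ is $1-\min\{c_a,1\}$. The
indicator of a case is the minimum of three indicators. The change of $y$ in
one step and the output bit are integer combinations of the indicators of the
cases. Hence there are integer PL maps $F$ and $g$ such that $g(F^m(y))$ is the
output at step $m=0,1,\dots$. In both proofs we apply Theorem \ref{main} to
these maps, with $s=\|y\|$ and with $K$ a power of two such that
$4^K>\Lip(F)$.

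\subsubsection{Proof of Theorem \ref{trans}}

Take two control states $a=1,2$. In state $a$, if $c_a>0$, the machine
subtracts $1$ from $c_a$, adds $2$ to the other counter, and outputs $0$. If
$c_a=0$, it adds $1$ to the other counter, changes its state, and outputs $1$.
Start with both counters zero.

By induction, the $j$-th stay in a control state, $j=0,1,\dots$, begins with
$2^j-1$ in the active counter and $0$ in the other, and lasts $2^j$ steps. The
output is therefore $1$ exactly at the steps $2^j-2$ with $j\ge1$. Theorem
\ref{main} gives the consensus value $q^{-2K}\sum_{j\ge1}q^{K2^j}$. Multiply
the initial values by $q^{2K}$, and add $\sum_{j:\,2^j\le K}q^{2^j}$ to each of
them. Since $K$ is a power of two, the consensus value becomes
$\sum_{j\ge0}q^{2^j}$. Mahler \cite{mahler} proved that this sum is
transcendental for every algebraic $q$ with $0<|q|<1$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{undec}}

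There is a two-counter machine for which it is undecidable whether it halts
from given initial counter values \cite{minsky}. Let it output $1$ in its
halting state, where it remains, and $0$ in all other states. For the encoding
$y$ of an initial configuration, Theorem \ref{main} shows that
$z_\alpha(Ay+\|y\|b)=0$ if and only if the machine never halts. For rational
$\alpha$, the entries of $A$ and $b$ are rational. Multiplying them by a
positive common denominator makes all these initial values integers, and does
not affect whether the consensus value is zero. \hfill$\square$

\section{Examples}

We give two examples for the midpoint algorithm. Both use the tent map
$\varphi(t)=2\min\{t,1-t\}$ on $[0,1]$.

\medskip\noindent{\bf Example 1.} The function $f(t)=t(1-t)$ satisfies
$4f(t)=\varphi(t)+f(\varphi(t))$. Iterating gives the classical expansion
$t(1-t)=\sum_{m\ge1}4^{-m}\varphi^m(t)$, which was used for neural networks in
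\cite{yarotsky}. Let
\[
\Psi(y_1,y_2)=\big(\tfrac12\min\{y_1,y_2-y_1\},\ \tfrac14y_2\big),
\]
and let $g$ be the first component of $\Psi$. Then
$\Psi^m(t,1)=4^{-m}(\varphi^m(t),1)$. Differences satisfy
$|\Delta y_1'|\le\frac12|\Delta y_1|+\frac12|\Delta y_2|$ and
$|\Delta y_2'|=\frac14|\Delta y_2|$, so $\Lip(\Psi^m)\le3\cdot2^{-m}$. By
Corollary \ref{mid}, there are a connected bidirectional graph and rational
vectors $x,x'$ with
\[
z_{1/2}(x+tx')=t(1-t),\qquad 0\le t\le1.
\]
This consensus function is strictly concave along a segment, although every
step of the algorithm is piecewise linear. In particular, no finite list of
coefficient vectors suffices for the convex combinations of
\cite[Remark 3]{sj}.

\medskip\noindent{\bf Example 2.} Let $K=1$, $F=8\Psi$ and
$g(y)=\min\{y_1,y_2-y_1\}$, with $\Psi$ as in Example 1. These are integer PL
maps, and $\Lip(F^m)\le3\cdot4^m$. For $\alpha=1/2$ and $y=(t,1)$, the series
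in (\ref{series}) converges to $\sum_{m\ge1}2^{-m}\varphi^m(t)$, which is
Takagi's function. It equals $0$ at $t=0$ and $j2^{-j}$ at $t=2^{-j}$, so it is
not Lipschitz. By Lemma \ref{basic}, it cannot be realized as in
(\ref{series}). Thus the condition $\Lambda<4^K$ in Theorem \ref{main} cannot
be relaxed to $\Lambda\le4^K$.

\section{Conclusions}

We studied the value on which max-min averaging agrees, for a constant weight,
no self-confidence, and a fixed connected bidirectional graph. We showed that
it can be made equal to a sufficiently discounted sum along the orbit of any
integer PL map. From rational initial values on suitable graphs, the midpoint
algorithm reaches every real algebraic number. For every rational weight in
$(0,1)$, transcendental values occur and exact comparison is undecidable.

Our graphs are large and our initial values are special. The results do not
describe generic initial values, and they do not characterize the set of all
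consensus values of rational data. We do not know whether this set contains $e$
or $\pi$, whether irrational values occur on trees, or whether the results
persist under positive self-confidence.

\end{document}
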